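\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{problem*}{Problem}

\newcommand{\LTL}{LTL$_f$}
\newcommand{\Until}{\mathrel{\mathrm{U}}}
\newcommand{\BUntil}{\mathrel{\widehat{\mathrm{U}}}}
\newcommand{\Next}{\mathrm{X}}
\newcommand{\BNext}{\mathrm{N}}
\newcommand{\Event}{\mathrm{F}}
\newcommand{\Aa}{\mathcal{A}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\cl}[1]{\textnormal{\textsf{#1}}}
\newcommand{\NL}{\cl{NL}}
\newcommand{\PTIME}{\cl{P}}
\newcommand{\NP}{\cl{NP}}
\newcommand{\PSPACE}{\cl{PSPACE}}
\newcommand{\Sets}{\textnormal{\textsc{Sets}}}
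\newcommand{\SyncSets}{\textnormal{\textsc{Sync-Sets}}}
\newcommand{\f}[1]{\mathsf{#1}}
\newcommand{\acc}{\checkmark}
\newcommand{\redL}{\le_{\mathsf{L}}}
\newcommand{\redNL}{\le_{\mathsf{NL}}}
\DeclareMathOperator{\Bit}{Bit}
\DeclareMathOperator{\Echo}{Echo}
\DeclareMathOperator{\Rom}{Rom}
\DeclareMathOperator{\out}{out}
\DeclareMathOperator{\pad}{pad}

\title{Every nontrivial problem in \PSPACE{} is equivalent to\\ \LTL{} model checking on sets for a fixed formula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study \LTL{} model checking on sets, a problem introduced by Ryzhikov and Wolf. Given a DFA and an \LTL{} formula whose atomic propositions are names of states, it asks for a word that labels a path satisfying the formula in the power-set automaton, starting from the set of all states. Ryzhikov and Wolf proved that the problem is \PSPACE{}-complete for some fixed formulas and asked which cases are tractable. We show that fixed formulas realize every nontrivial polynomial-time many-one degree in \PSPACE{}. For every language $L \in \PSPACE$ such that $L$ and its complement are nonempty, we construct a formula such that $L$ reduces to its model checking problem in logarithmic space, and this problem reduces back to $L$ by an \NL{}-computable many-one reduction. The formula uses next and until, and does not nest until. The upper bound holds for all DFAs, and the lower bound holds for strongly connected binary DFAs. The same formula works if the word must also be synchronizing, with the lower bound holding for binary DFAs. Hence there are formulas whose problems are complete for \PTIME{}, for \cl{coNP} and for each higher level of the polynomial hierarchy, and \NP{}-intermediate ones if $\PTIME \ne \NP$. It is undecidable whether the problem of a given formula is in \NL{} and, unless $\PTIME = \PSPACE$, whether it is in \PTIME{}.
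\end{abstract}

\section{Introduction}

Suppose that we know the transitions of a complete deterministic finite automaton (DFA), but not its current state. What we know after applying a word is the set of states in which the DFA may be. We call these states active. At the beginning all states are active, and a word is synchronizing if it leaves only one. The existence of such a word can be checked in polynomial time \cite{Volkov2008}.

\paragraph*{Constraints on sets of states.}
In applications it also matters what happens on the way. Wolf \cite{Wolf2020} considered synchronizing words that respect constraints on the order in which states are visited, and Bertrand, Francon and Markey \cite{Bertrand2023} considered constraints in linear temporal logic on finite traces (\LTL{}). Ryzhikov and Wolf \cite{RW2023} formulated the problem that we study, \emph{\LTL{} model checking on sets}. Here the formula is evaluated on the sequence of sets of active states, and the name of a state is true when that state is active. One of their motivations is the control of many copies of a DFA that receive the same input and share a resource. The formula can then say, for instance, that each request by some copy is followed by a release by some copy.

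\paragraph*{Fixing the formula.}
A requirement is usually much smaller than the system, so it is natural to fix the formula $\phi$ and take only the DFA as the input. This gives a problem $\Sets(\phi)$, and a problem $\SyncSets(\phi)$ in which the word must also be synchronizing. A fixed formula observes only a constant number of states. Some of these problems are easy: the formula $\Event\,\neg p$ asks for a word avoiding the state $p$, which can be decided in polynomial time \cite{BFS2021}. Others are \PSPACE{}-complete \cite{Wolf2020,RW2023}. One might therefore hope for a classification with a few possible complexities and a decidable criterion telling them apart. We show that no such classification exists.

\paragraph*{Forcing the structure of the input.}
It is not hard to simulate a computation by the active states of a suitably designed DFA. The difficulty is the upper bound. The problem $\Sets(\phi)$ is posed for \emph{all} DFAs, including those with extra states and letters that imitate the intended design on all but a few very long words. Such DFAs could make the problem \PSPACE{}-hard, whatever computation we meant to simulate.

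We therefore use a formula of the form ``the DFA shows a fault, or the computation accepts''. This disjunction is familiar from reductions based on invalid computations. The point is to choose the faults so that their absence can be checked in nondeterministic logarithmic space and still determines all the relevant behavior of the DFA. Two facts make this possible. First, since all states are initially active, adding a prefix to a word can only shrink its set of active states. We use this to force the DFA to repeat its input with a delay that is the same for all relevant words, although the formula cannot count up to that delay. Such a delay line serves as the tape of a machine. Second, the DFA can only cheat on long words by making observed states inactive. Since their number is constant, this can be detected efficiently.

\paragraph*{Related work.}
Berlinkov, Ferens and Szyku{\l}a \cite{BFS2021} gave a polynomial-time algorithm deciding whether a set of states of constant size can be avoided. Our Lemma~\ref{lem:avoid} adapts their argument, based on words of minimal rank, to obtain membership in \NL{}. Chatterjee and Doyen \cite{CD2016} studied a branching-time logic for synchronization, where fixed formulas give \NP{}-complete and \cl{coNP}-complete problems.

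A different family of problems arises when a fixed regular constraint is imposed on the synchronizing word itself \cite{Fernau2019}. For commutative constraints, Hoffmann \cite{Hoffmann2020} proved that each of these problems is in \PTIME{}, \NP{}-complete or \PSPACE{}-complete. Results saying that a family of problems realizes all degrees in a class are known for fragments of existential second-order logic \cite{FV1998}, for constraint satisfaction over infinite domains \cite{BG2008}, and for regular realizability problems \cite{Vyalyi2013}. Our theorem is of this kind. In the last two settings the fixed parameter is an infinite structure or an arbitrary language, while ours is a single temporal formula.

\paragraph*{Existing results and our contributions.}
In \cite{RW2023}, model checking on sets and its synchronized version are shown to be in \PSPACE{}, and \PSPACE{}-complete for some fixed formulas over alphabets of constant size. That paper ends by asking for tractable cases. It suggests restricting the DFA to be strongly connected and limiting the modalities or their nesting, and notes that the effect of the latter restrictions on sets is open.

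Our main result (Theorem~\ref{thm:main}) is that for every nontrivial $L \in \PSPACE$ there is a formula $\phi$ such that $\Sets(\phi)$ and $\SyncSets(\phi)$ are both equivalent to $L$ under \NL{}-computable, and hence polynomial-time, many-one reductions. The formula can be computed from a machine for $L$ and its space bound. It uses the next operator, but has no nested until. The lower bounds hold over a binary alphabet, and for $\Sets(\phi)$ they hold for strongly connected DFAs. The theorem concerns model checking on sets only, and not the version on paths also studied in \cite{Bertrand2023,RW2023}.

In Section~\ref{sec:faults} we define the faults and describe the DFAs that have none. Sections~\ref{sec:upper} and~\ref{sec:lower} contain the two reductions. In Section~\ref{sec:consequences} we deduce that the problems have infinitely many different complexities, and that tractability of a formula is undecidable unless $\PTIME=\PSPACE$.

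\section{Main definitions}\label{sec:definitions}

A \emph{DFA} $\Aa = (Q, \Sigma, \delta)$ has a finite set of states $Q$, a finite alphabet $\Sigma$ and a total transition function $\delta\colon Q \times \Sigma \to Q$. We write $q.w$ and $S.w$ for the images of a state and of a set of states under a word~$w$. The states in $Q.w$ are \emph{active} after $w$. We will constantly use that
\begin{equation}\label{eq:mono}
Q.uv \subseteq Q.v \qquad \text{for all words } u, v.
\end{equation}
A word $w$ \emph{avoids} $S$ if $Q.w \cap S = \emptyset$, and is \emph{synchronizing} if $|Q.w| = 1$. A pair of distinct states $p,q$ is \emph{compressible} if $p.w = q.w$ for some $w$. A DFA has a synchronizing word if and only if all its pairs are compressible \cite{Volkov2008}, so this property is in \NL{}. A DFA is \emph{strongly connected} if each of its states can be reached from each other one.

\subsection{\LTL{} model checking on sets}

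The atomic propositions of our formulas are \emph{names} of states. The \emph{trace} of a word $w = a_1 \dots a_m$ has positions $0, \dots, m$, and a name $p$ holds at position $t$ if $p \in Q.a_1 \dots a_t$. In particular, all names hold at position $0$. The semantics is the usual one \cite{DGV2013}. The formula $\Next \alpha$ holds at $t$ if $t < m$ and $\alpha$ holds at $t+1$. The formula $\alpha \Until \beta$ holds at $t$ if, for some $t'$ with $t \le t' \le m$, $\beta$ holds at $t'$ and $\alpha$ holds at $t, \dots, t'-1$. We write $\Event\alpha$ for $\top \Until \alpha$. A word is a \emph{witness} for $\phi$ if $\phi$ holds at position $0$ of its trace. Each formula $\phi$ defines the following problem.

\begin{problem*}
$\Sets(\phi)$ \\
\textbf{Input:} A DFA $\Aa$ whose set of states contains the names occurring in $\phi$. \\
\textbf{Output:} Yes, if and only if $\phi$ has a witness in $\Aa$.
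\end{problem*}

In $\SyncSets(\phi)$ the witness must be synchronizing. The alphabet is a part of the input in both problems.

We call a formula \emph{flat} if it is built from propositional formulas by $\land$, $\lor$, $\Next$ and $\Until$, and no $\Until$ occurs in an argument of another $\Until$. A witness for a flat formula remains a witness when letters are appended to it. Hence, for flat $\phi$, a DFA has a synchronizing witness if and only if it has a witness and has a synchronizing word.

\subsection{Reductions and cellular automata}

We write $\redL$ for logarithmic-space many-one reducibility. A function is \emph{\NL{}-computable} if it is computed by a logarithmic-space transducer that may call \NL{} subroutines on its input extended by $O(\log n)$ bits. We write $\redNL$ for many-one reducibility by such functions. They are computable in polynomial time, and also in space $O(\log^2 n)$. Since \NL{} is closed under complement \cite{Immerman1988,Szelepcsenyi1988}, a decision procedure of this form can be run in \NL{}, and \NL{} is closed under $\redNL$. A language $L \subseteq \{0,1\}^*$ is \emph{nontrivial} if $L$ and its complement are nonempty.

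A \emph{cellular automaton} consists of a finite set of \emph{symbols} $\Delta \supseteq \{0, 1, \#, \acc\}$ and a rule $R \colon \Delta^3 \to \Delta$ with $R(a, \#, b) = \#$ for all $a, b$. We call the symbols $0$ and $1$ \emph{digits}. Let $z \in \{0,1\}^+$ and $d = |z| + 1$. The \emph{run} on $z$ is the infinite sequence $s_1 s_2 \dots$ defined by
\begin{equation}\label{eq:run}
s_1 \dots s_{d+1} = \# z \#, \qquad s_{i+d} = R(s_{i-1}, s_i, s_{i+1}) \quad \text{for } i \ge 2.
\end{equation}
It lists the successive configurations, separated by $\#$. The word $z$ is \emph{accepted} if $\acc$ occurs in its run. The next lemma is standard.

\begin{lemma}\label{lem:ca}
Let $L$ be decided by a deterministic Turing machine in space $p(n)$, where $p(n) \ge n$ is a polynomial. Put $\pad(x) = x\,1\,0^{2p(|x|) - |x|}$, which is a word of odd length. From the machine and $p$ one can compute a cellular automaton that accepts exactly the words $\pad(x)$ with $x \in L$.
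\end{lemma}
\begin{proof}
The padded language is decided in linear space, and hence by a one-tape machine that stays within its input and sees marks on the first and the last cell. In its first step, the cellular automaton replaces the digits by fresh tape symbols, marks the cells adjacent to $\#$, and puts the head on the first cell. After that, it simulates one step of the machine at a time, and writes $\acc$ when the machine accepts.
\end{proof}

Recognizing the words $\pad(x)$ and recovering $x$ from them takes logarithmic space.

\section{Faults that can be detected in \NL{}}\label{sec:faults}

Fix a cellular automaton $(\Delta, R)$. In this section, we define formulas $\phi_1, \dots, \phi_5$ whose witnesses we regard as faults of a DFA. Roughly speaking, a DFA without faults displays the letter it has just read, repeats its input with a fixed delay, and stores a fixed word of digits.

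\subsection{Avoiding words}

We begin with the tool that detects faults on long words. Call a tuple of states $\mathbf{q} = (q_1, \dots, q_h)$ \emph{recurrent} if for every word $v$ there is a word $v'$ with $\mathbf{q}.vv' = \mathbf{q}$, where words act componentwise.

\begin{lemma}\label{lem:avoid}
Some word avoids $\{p_1, \dots, p_h\}$ if and only if there is a recurrent tuple $(q_1, \dots, q_h)$ such that, for each $i$, the states $p_i$ and $q_i$ are distinct and form a compressible pair. For fixed $h$, this can be decided in \NL{}.
\end{lemma}
\begin{proof}
Choose $u$ minimizing $r = |Q.u|$. By minimality, every set of the form $Q.uv$ has size $r$ and contains no compressible pair.

In one direction, let $w$ be an avoiding word. By \eqref{eq:mono}, the set $Y = Q.uw$ contains no $p_i$. The set $Y \cup \{p_i\}$ has $r+1$ elements, so $u$ merges two of them. They cannot both be in $Y$, so $u$ merges $p_i$ with some $q_i \in Y$. For every $v$, the word $vuw$ maps $Y$ injectively into $Y$. A positive power of this word thus fixes $Y$ pointwise, which shows that $(q_1, \dots, q_h)$ is recurrent.

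In the other direction, let $\mathbf{q}$ be a tuple as in the statement, and choose $v'$ with $\mathbf{q}.uv' = \mathbf{q}$. The set $Q.uv'$ contains every $q_i$ and no compressible pair. Hence it contains no $p_i$.

For fixed $h$, tuples can be enumerated in logarithmic space. Recurrence and compressibility then reduce to reachability tests in products of $h$ or two copies of $\Aa$.
\end{proof}

If $W$ is a set of words of length bounded by a constant, we can apply the lemma to the DFA with alphabet $W$. This decides whether some word in $W^*$ is avoiding.

\subsection{Displaying the input}

Let $\Theta = \Delta \times \{0,1\}$. We call $(a, \pi) \in \Theta$ a \emph{type} with \emph{symbol} $a$ and \emph{parity} $\pi$, and write $\$$ for the type $(\#, 0)$. The set $P$ of names used in our formulas consists of
\[
\text{the \emph{data names} } (b, c, r) \quad \text{and the \emph{idle names} } (b, \bot), \qquad \text{where } b, r \in \{0,1\},\ c \in \Theta.
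\]
Consider any DFA $\Aa=(Q,\Sigma,\delta)$ with $P \subseteq Q$. Let $\Bit(w)$, $\Echo(w)$ and $\Rom(w)$ be the sets of values of $b$, $c$ and $r$, respectively, that occur in the names active after $w$. By \eqref{eq:mono}, these sets can only shrink when a prefix is added to $w$. Let $\f{bit}_b$, $\f{echo}_c$ and $\f{rom}_r$ be the disjunctions of all names with the given value, and let $\f{data}$ be the disjunction of all data names. The first two faults are
\[
\phi_1 = \Next \Event (\f{bit}_0 \leftrightarrow \f{bit}_1), \qquad
\phi_2 = \f{ok} \Until (\f{ok} \land \neg \f{data}), \quad \text{where } \f{ok} = \f{bit}_0 \lor \Next\, \f{bit}_0 \lor \Next^2 \f{bit}_0.
\]
We call $\Aa$ \emph{clean} if neither of them has a witness.

Suppose that $\phi_1$ has no witness. Then for each letter $a$ we have $\Bit(a) = \{\bar a\}$ for some $\bar a \in \{0,1\}$, which we call the \emph{bit} of $a$. By \eqref{eq:mono}, $\Bit(wa) = \{\bar a\}$ for every $w$. Different letters may have the same bit. We write $\bar w$ for the sequence of bits of $w$, and call $w$ \emph{$111$-free} if $\bar w$ has no factor $111$.

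\begin{lemma}\label{lem:clean}
If $\phi_1$ has no witness and some letter has bit $0$, then $\phi_2$ has a witness if and only if some $111$-free word avoids the data names. Whether a DFA is clean can be decided in \NL{}.
\end{lemma}
\begin{proof}
If $\f{ok}$ holds at positions $0, \dots, t$, then the prefix of length $t$ is $111$-free. Conversely, appending a letter with bit $0$ to a $111$-free word avoiding the data names gives a witness for $\phi_2$. This proves the first claim.

By \eqref{eq:mono}, $\phi_1$ has a witness if and only if $\Bit(a) = \{0,1\}$ for some letter $a$, or some word avoids $P$. This is decided by Lemma~\ref{lem:avoid}. Suppose that $\phi_1$ has no witness. If no letter has bit $0$, then $\f{ok}$ fails at all positions except $0$, where $\f{data}$ holds, so $\phi_2$ has no witness. Otherwise we use the first claim. By \eqref{eq:mono}, we may look for an avoiding word that starts with bit $0$. The $111$-free words starting with bit $0$ are exactly the nonempty products of words with bit sequences $0$, $01$ and $011$, so Lemma~\ref{lem:avoid} applies again.
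\end{proof}

\emph{For the rest of this section, we assume that $\Aa$ is clean and has letters of both bits.}

We now encode types by words. Write $\Theta = \{c_1, \dots, c_{|\Theta|}\}$, and put
\[
k = |\Theta| + 4, \qquad \kappa(c_i) = 1\,1\,0^i\,1\,0^{k-3-i}.
\]
Each $\kappa(c)$ has length $k$, ends with $0$, and contains $11$ only at its beginning. A \emph{block} of type $c$ is a word $u$ with $\bar u = \kappa(c)$. A \emph{chain} is a concatenation of blocks whose parities alternate, and it \emph{spells} the sequence of their symbols. We write $w_{\le j}$ for the first $j$ blocks of a chain $w$. The \emph{prefixes} of a chain are always of this form. We call position $jk$ of the trace \emph{boundary} $j$.

A chain can be extended on either side by a block with any given symbol. Two chains can be joined into one by inserting at most one block. Chains are $111$-free, so by Lemma~\ref{lem:clean} \emph{the sets $\Echo(w)$ and $\Rom(w)$ are nonempty for every chain $w$.}

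The formula $[c] = \bigwedge_{j=1}^{k} \Next^j \f{bit}_{\kappa(c)[j]}$, where $\kappa(c)[j]$ is the $j$th letter of $\kappa(c)$, says that the next $k$ letters form a block of type $c$. For a symbol $a$, let $[a] = [(a,0)] \lor [(a,1)]$. We define block versions of next and until:
\begin{gather*}
\BNext \alpha = \Next^k \alpha, \qquad
\f{step} = \bigvee_{c, c' \text{ of different parities}} \bigl([c] \land \BNext [c']\bigr), \qquad
\f{mid} = \Next\, \f{bit}_0 \lor \Next^2 \f{bit}_0, \\
\alpha \BUntil \beta = \f{step} \land \bigl( (\f{mid} \lor (\f{step} \land \alpha)) \Until (\f{step} \land \beta) \bigr).
\end{gather*}

\begin{lemma}\label{lem:until}
The formula $\alpha \BUntil \beta$ holds at position $t$ if and only if, for some $j \ge 0$, the letters after position $t$ begin with a chain of $j+2$ blocks, $\beta$ holds at $t + jk$, and $\alpha$ holds at $t + ik$ for all $0 \le i < j$.
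\end{lemma}
\begin{proof}
If $\f{step}$ holds at a position $s$, then $\f{mid}$ fails at $s$, and the positions $s+1, \dots, s+k-1$ satisfy $\f{mid}$ but not $\f{step}$. Moreover, $\f{mid}$ fails at $s+k$. So if the until does not end at $s$, then $\alpha$ must hold at $s$, the positions inside the block impose no condition, and $\f{step}$ must hold at $s+k$. Both directions follow by induction on the number of blocks.
\end{proof}

In all our applications $\beta$ is propositional and $\alpha$ looks at most two blocks ahead. The two extra blocks required by the lemma can always be appended.

\subsection{Forcing a delay line}

Call a chain $w$ \emph{sharp} if $|\Echo(w)| = 1$, and \emph{minimal} if it is sharp and none of its proper prefixes is. The empty chain is not sharp. At boundaries, sharpness is expressed by $\f{sharp} = \bigwedge_{c \ne c'} \neg(\f{echo}_c \land \f{echo}_{c'})$. The third fault is
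\[
\phi_3 = \bigvee_{c \in \Theta} \Bigl( [c] \land \bigl( \neg \f{sharp} \BUntil (\f{sharp} \land \neg \f{echo}_c) \bigr) \Bigr).
\]
By Lemma~\ref{lem:until}, it has no witness if and only if every minimal chain \emph{echoes} the type $c$ of its first block, meaning that its set $\Echo$ is $\{c\}$. This condition does not mention lengths, but we will see that it forces all minimal chains to have the same length. We say that $\Aa$ \emph{has delay} $d \ge 1$ if every chain of $d$ blocks echoes the type of its first block.

\begin{lemma}\label{lem:delay}
Suppose that $\Aa$ has delay $d$. Then no chain of fewer than $d$ blocks is sharp, and a chain of $m \ge d$ blocks echoes the type of its block number $m - d + 1$. Moreover, $d \le 2|Q|$.
\end{lemma}
\begin{proof}
A chain $w$ of fewer than $d$ blocks can be extended to the left into two chains of $d$ blocks with different first symbols. By \eqref{eq:mono}, $\Echo(w)$ contains the first types of both. For a chain of $m \ge d$ blocks, apply \eqref{eq:mono} to its last $d$ blocks and use that $\Echo$ is nonempty.

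Finally, let $v$ be a chain of two blocks, so that all its powers are chains. The sets $Q.v^j$ decrease with $j$, and are constant once two consecutive ones agree. In particular, they are constant for $j \ge |Q|$. Since $v^j$ is sharp for large $j$, the chain $v^{|Q|}$ is sharp. Thus $d \le 2|Q|$.
\end{proof}

In particular, the delay is unique if it exists.

\begin{lemma}\label{lem:rigid}
The formula $\phi_3$ has no witness if and only if either no chain is sharp, or $\Aa$ has some delay. This can be decided in \NL{}, and the delay is \NL{}-computable.
\end{lemma}
\begin{proof}
If no chain is sharp, then there are no minimal chains. If $\Aa$ has delay $d$, then by Lemma~\ref{lem:delay} the minimal chains are those of $d$ blocks, and they echo their first types. In both cases $\phi_3$ has no witness.

In the other direction, suppose that $\phi_3$ has no witness and some chain is sharp. For a chain $w$, let $\ell(w)$ be the number of blocks of its minimal prefix, or $\infty$ if it has none. We claim that
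\begin{equation}\label{eq:ell}
\ell(uv) \le \ell(v) \qquad \text{whenever $u$, $v$ and $uv$ are chains.}
\end{equation}
By induction, we may assume that $u$ is a single block. We may also assume that $v$ has a minimal prefix~$v'$. By \eqref{eq:mono}, $uv'$ is sharp, so $\ell(uv) \le \ell(v) + 1$. If equality holds, then $uv'$ is minimal. In that case $uv'$ echoes the type of $u$, and $v'$ echoes the type of its own first block. These types have different parities, which contradicts $\Echo(uv') \subseteq \Echo(v')$. This proves \eqref{eq:ell}.

Now let $w_0$ be a minimal chain, and let $d$ be its number of blocks. Let $w$ be any chain of $d$ blocks. Join the two chains in both orders, obtaining chains $w x w_0$ and $w_0 x' w$. By \eqref{eq:ell} we have $\ell(w x w_0) \le d$, so $\ell(w) \le d$. Again by \eqref{eq:ell}, $d = \ell(w_0 x' w) \le \ell(w)$. Hence $w$ is minimal and echoes its first type. So $\Aa$ has delay $d$.

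It remains to give the algorithm. The DFA fails to have delay $d$ if and only if some chain of $d$ blocks takes some state to a data name whose type differs from the first type of the chain. This is checked in \NL{} by guessing the state and then the blocks one at a time. By Lemma~\ref{lem:delay}, it suffices to try all $d \le 2|Q|$.

A chain is sharp if and only if, for some $c \in \Theta$, it avoids the set of data names with type different from $c$. By \eqref{eq:mono}, we may look for such a chain with an even number of blocks. These chains form the sets $W_0^*$ and $W_1^*$, where $W_\pi$ consists of the chains of two blocks that start with parity $\pi$. Their existence is therefore decided by Lemma~\ref{lem:avoid}.
\end{proof}

\subsection{Forcing a read-only memory}

The DFA must also supply the input of the cellular automaton. A \emph{query} is a nonempty chain whose first block has type $\$$ and whose other blocks have digits as their symbols. We want all queries of $j$ blocks to return the same digit, whichever letters they are made of. Define
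\[
Z_j = \bigcup \{ \Rom(w) \mid w \text{ is a query of $j$ blocks} \}.
\]
This set is nonempty. For $j \le 2|Q|$, membership in it is decided in \NL{} by guessing a state and a query. Put $\f{head} = [\$] \land \f{step}$ and $\f{dig} = [0] \lor [1]$. The fourth fault is
\[
\phi_4 = \f{head} \land \BNext \bigl( \f{dig} \BUntil (\f{rom}_0 \land \f{rom}_1) \bigr).
\]
It has a witness if and only if $\Rom(w) = \{0,1\}$ for some query $w$. This is decided in \NL{} by guessing two states and a query.

To compare the answers to two \emph{different} queries, we copy the first answers into the input and let the delay line return them later. For a symbol $a$, let $\langle a \rangle = \f{sharp} \land (\f{echo}_{(a,0)} \lor \f{echo}_{(a,1)})$. Thus $[a]$ reads the next input symbol, and $\langle a \rangle$ reads the echoed symbol. Define
\begin{align*}
\f{load} &= \neg \f{sharp} \land \bigl( (\f{rom}_0 \land [0]) \lor (\f{rom}_1 \land [1]) \bigr) \land \BNext (\neg \f{sharp} \lor [\$]), \\
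\f{Load}(\alpha, \beta) &= \f{head} \land \BNext \bigl( \neg \f{sharp} \land ((\f{load} \lor \alpha) \BUntil \beta) \bigr).
\end{align*}
If $\Aa$ has delay $d$, we say that a query $w$ of $d$ blocks \emph{loads} $y = y_1 \dots y_{d-1}$ if it spells $\# y$ and $y_j \in \Rom(w_{\le j})$ for all $j < d$. Since $\Rom$ is nonempty on chains, a query that loads some word can be built block by block.

\begin{lemma}\label{lem:load}
Suppose that $\phi_3$ has no witness, and that each of $\alpha$ and $\beta$ implies $\f{sharp}$. A word is a witness for $\f{Load}(\alpha, \beta)$ if and only if $\Aa$ has an even delay $d$ and, for some $m \ge d$, the word begins with a chain $w$ of $m+2$ blocks such that
\begin{enumerate}
\item $w_{\le d}$ loads some word, and block $d+1$ has type $\$$;
\item $\alpha$ holds at boundaries $d, \dots, m-1$, and $\beta$ holds at boundary $m$.
\end{enumerate}
\end{lemma}
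\begin{proof}
By Lemma~\ref{lem:until}, a witness begins with a chain $w$ of $m+2$ blocks, the first of type $\$$, such that $\beta$ holds at boundary $m$ and $\f{load} \lor \alpha$ holds at boundaries $1, \dots, m-1$. The chain $w_{\le m}$ is sharp, so $\Aa$ has a delay $d$ by Lemma~\ref{lem:rigid}. By Lemma~\ref{lem:delay}, $\f{sharp}$ holds exactly at the boundaries from $d$ on. Thus $m \ge d$, and $d \ge 2$ because $\f{sharp}$ fails at boundary $1$.

It follows that $\f{load}$ holds at boundaries $1, \dots, d-1$, and $\alpha$ holds at boundaries $d, \dots, m-1$. At boundary $j < d$, the formula $\f{load}$ says that the symbol of block $j+1$ is a digit in $\Rom(w_{\le j})$. For $j = d-1$ it also says that block $d+1$ has type $\$$. Blocks $1$ and $d+1$ both have parity $0$, so $d$ is even. The same description of $\f{sharp}$ and $\f{load}$ gives the converse.
\end{proof}

The last fault is
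\[
\phi_5 = \f{Load}\Bigl( \langle \# \rangle \lor (\f{sharp} \land \f{dig} \land \BNext \neg \langle \# \rangle),\ \ (\langle 0 \rangle \land \f{rom}_1) \lor (\langle 1 \rangle \land \f{rom}_0) \Bigr).
\]

\begin{lemma}\label{lem:rom}
Suppose that $\phi_3$ and $\phi_4$ have no witnesses and $\Aa$ has an even delay $d$. Then $\phi_5$ has a witness if and only if $Z_j = \{0,1\}$ for some $1 \le j \le d-1$.
\end{lemma}
\begin{proof}
Write $\phi_5 = \f{Load}(\alpha, \beta)$. Consider a chain whose first $d$ blocks load $y$ and whose next block has type~$\$$. By Lemma~\ref{lem:delay}, the echoed symbol is $\#$ at boundaries $d$ and $2d$, and is $y_j$ at boundary $d+j$ for $1 \le j \le d-1$. So at boundary $d$, $\alpha$ holds and $\beta$ fails. At boundary $d + j$ with $1 \le j \le d-2$, $\alpha$ says that the next block carries a digit. At boundary $2d-1$, $\alpha$ fails.

In one direction, take a witness, with $w$ and $m$ as in Lemma~\ref{lem:load}. By the above, $m = d+j$ for some $1 \le j \le d-1$, and blocks $d+1, \dots, m$ form a query $w'$ of $j$ blocks. Since $\beta$ holds at boundary $m$, we get $1 - y_j \in \Rom(w_{\le m}) \subseteq \Rom(w') \subseteq Z_j$. We also have $y_j \in \Rom(w_{\le j}) \subseteq Z_j$.

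In the other direction, let $Z_j = \{0,1\}$. Take a query $v$ that loads some word $y$, and a query $w'$ of $j$ blocks with $1 - y_j \in \Rom(w')$. As $\phi_4$ has no witness, $\Rom(w') = \{1 - y_j\}$. As $d$ is even, $vw'$ is a chain. Hence $\Rom(vw')$ is a nonempty subset of $\{1 - y_j\}$, and $\beta$ holds at boundary $d+j$. Appending two blocks to $vw'$ gives a witness.
\end{proof}

\section{The upper bound}\label{sec:upper}

In this section, we complete the formula and reduce its model checking problem to acceptance by the cellular automaton. We say that a DFA \emph{stores} a word $z \in \{0,1\}^+$ of odd length if
\begin{itemize}
\item it is clean and has letters of both bits;
\item it has delay $d = |z|+1$;
\item $\phi_4$ has no witness, and $Z_j = \{z_j\}$ for all $1 \le j \le d-1$.
\end{itemize}
By Lemmas~\ref{lem:rigid} and~\ref{lem:rom}, such a DFA has no witness for any of $\phi_1, \dots, \phi_5$.

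The idea of the simulation is to load $z$ and then feed the echoed symbols back into the input through the rule $R$, as in Figure~\ref{fig:run}. Formally, let
\begin{gather*}
\f{rule} = \bigvee_{a, b, e \in \Delta} \bigl( \langle a \rangle \land \BNext \langle b \rangle \land \BNext^2 \langle e \rangle \land \BNext [R(a,b,e)] \bigr), \qquad
\phi_6 = \f{Load}(\f{rule}, \langle \acc \rangle), \\
\psi = \phi_1 \lor \dots \lor \phi_5, \qquad \phi = \psi \lor \phi_6.
\end{gather*}
Both $\psi$ and $\phi$ are flat, and both are computable from $(\Delta, R)$.

\begin{figure}[ht]
\centering
\begin{tabular}{l|ccccccccc}
boundary & 0 & 1 & 2 & 3 & 4 & 5 & 6 & 7 & 8 \\ \hline
symbol of the next block & $\#$ & $z_1$ & $z_2$ & $z_3$ & $\#$ & $s_6$ & $s_7$ & $s_8$ & $\#$ \\
answer of the memory & & $z_1$ & $z_2$ & $z_3$ & & & & & \\
echoed symbol & ? & ? & ? & ? & $\#$ & $z_1$ & $z_2$ & $z_3$ & $\#$
\end{tabular}
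\caption{The beginning of a simulation with delay $4$. Question marks indicate boundaries that are not sharp. At boundary $4$, the formula $\f{rule}$ enforces $s_6 = R(\#, z_1, z_2)$.}\label{fig:run}
\end{figure}

\begin{lemma}\label{lem:run}
If $\Aa$ stores $z$, then $\phi$ has a witness in $\Aa$ if and only if the cellular automaton accepts $z$.
\end{lemma}
\begin{proof}
Only $\phi_6$ can have a witness, and we use Lemma~\ref{lem:load} to describe its witnesses. Consider a chain that starts with type $\$$ and spells $s_1 \dots s_{m+2}$, where $m \ge d$. Since $Z_j = \{z_j\}$ and $d$ is even, the first condition of that lemma says exactly that $s_1 \dots s_{d+1} = \# z \#$. By Lemma~\ref{lem:delay}, $\f{rule}$ at a boundary $t$ with $d \le t < m$ says that
\[
s_{t+2} = R(s_{t-d+1}, s_{t-d+2}, s_{t-d+3}),
\]
which is \eqref{eq:run} for $i = t-d+2$. The formula $\langle \acc \rangle$ at boundary $m$ says that $s_{m-d+1} = \acc$.

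So for a witness, $s_1 \dots s_{m+1}$ is a prefix of the run on $z$ and contains $\acc$. Conversely, if the $i$th symbol of the run is $\acc$, take $m = i+d-1$. Any chain that starts with parity $0$ and spells the first $m+2$ symbols of the run is then a witness.
\end{proof}

\begin{proposition}\label{prop:upper}
There is an \NL{}-computable function that, given any DFA $\Aa$ with $P \subseteq Q$, returns one of the following:
\begin{itemize}
\item ``yes'', and then $\psi$ has a witness;
\item ``no'', and then $\phi$ has no witness;
\item a word $z$, and then $\Aa$ stores $z$.
\end{itemize}
\end{proposition}
\begin{proof}
We perform the following steps in order.
\begin{enumerate}
\item If $\Aa$ is not clean, return ``yes'' (Lemma~\ref{lem:clean}).
\item If $\Aa$ does not have letters of both bits, return ``no''. In this case no formula $[c]$ ever holds, so $\phi_3, \dots, \phi_6$ have no witnesses.
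\item If $\phi_3$ or $\phi_4$ has a witness, return ``yes''. For $\phi_3$ this is decided by Lemma~\ref{lem:rigid}, and for $\phi_4$ by guessing two states and a query.
\item If $\Aa$ has no even delay, return ``no''. By Lemma~\ref{lem:load}, $\phi_5$ and $\phi_6$ have no witnesses.
\item Let $d \le 2|Q|$ be the delay. If $Z_j = \{0,1\}$ for some $1 \le j \le d-1$, return ``yes'' (Lemma~\ref{lem:rom}).
\item Return $z_1 \dots z_{d-1}$, where $Z_j = \{z_j\}$.
\end{enumerate}
Each test, and each digit of the output, requires only calls to \NL{} subroutines.
\end{proof}

\section{The lower bound}\label{sec:lower}

It remains to show that every word of odd length is stored by some DFA. The DFA has to keep its names active on arbitrarily long words, although paths that meet in a name lose all memory of their past. We arrange the states in a cycle of layers, with the names forming one layer. Between two visits to the names, a path reads a window of fixed length and computes the name at which it arrives. Paths starting in different layers then take turns.

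\begin{proposition}\label{prop:lower}
Given $z \in \{0,1\}^+$ of odd length, one can construct in logarithmic space two DFAs $\Aa_z$ and $\BB_z$ over the alphabet $\{0,1\}$, with $O(|z|)$ states each, that store $z$. The DFA $\Aa_z$ is strongly connected, and $\BB_z$ has a synchronizing word.
\end{proposition}
\begin{proof}
Let $d = |z|+1$ and $D = kd$. Cut each binary word $v$ with $|v| \le D$ into \emph{chunks} of $k$ letters, starting from the left. If $i$ is the largest index such that $i \ge 2$ and the $i$th chunk of $v$ is $\kappa(\$)$, put $\rho(v) = z_{d+1-i}$. If there is no such index, $\rho(v)$ is undefined. The \emph{summary} $\sigma(v)$ consists of $|v|$, the first and the last $\min(k, |v|)$ letters of $v$, and $\rho(v)$. For a letter $a$, the summary $\sigma(va)$ is determined by $\sigma(v)$ and $a$.

For a word $v$ of length $D$ with last letter $b$, we define a name $\out(v)$. If $v$ begins with $111$, then $\out(v) = (b, \bot)$. Otherwise $\out(v) = (b, c, r)$, where
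\begin{itemize}
\item $c$ is the type such that $v$ begins with $\kappa(c)$, or $\$$ if there is no such type;
\item $r = \rho(v)$ if this is defined, and $r$ is the second-to-last letter of $v$ otherwise.
\end{itemize}
The name $\out(v)$ depends only on $\sigma(v)$. Every name is of this form, since
\[
(b,c,r) = \out(\kappa(c)\, 0^{D-k-2}\, r\, b) \qquad \text{and} \qquad (b, \bot) = \out(111\, 0^{D-4}\, b).
\]

The states of $\Aa_z$ are the names, which form layer $0$, and the summaries $\sigma(v)$ with $0 < |v| < D$, where $\sigma(v)$ is in layer $|v|$. The transitions are
\[
p.a = \sigma(a) \ \text{ for } p \in P, \qquad
\sigma(v).a = \begin{cases} \sigma(va) & \text{if } |va| < D, \\ \out(va) & \text{if } |va| = D. \end{cases}
\]
The DFA $\BB_z$ differs only on the idle names, where $(b, \bot).a = (a, \bot)$.

Each layer has at most $3 \cdot 4^k$ states, and the layers can be computed one after another in logarithmic space. In $\Aa_z$, every state reaches a name and every name reaches every state, so $\Aa_z$ is strongly connected. In $\BB_z$, the word $1^{2D}$ takes every state first to a name and then to $(1, \bot)$, so it is synchronizing.

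\emph{Active names in $\Aa_z$.} Every letter maps layer $i$ into layer $i+1$ modulo $D$, so each layer always contains an active state. A word $w$ with $0 < |w| < D$ maps exactly the states of layer $D - |w|$ to names, and a word $v$ of length $D$ maps all names to $\out(v)$. Therefore, in $\Aa_z$,
\begin{equation}\label{eq:window}
Q.w \cap P = \begin{cases}
\{ \out(v) \mid |v| = D \text{ and $w$ is a suffix of $v$} \} & \text{if } |w| < D, \\
\{ \out(v) \}, \text{ where $v$ consists of the last $D$ letters of $w$,} & \text{if } |w| \ge D.
\end{cases}
\end{equation}
Hence $\Bit(wa) = \{a\}$ for all $w$ and $a$. Also, some data name is active after each $111$-free word $w$: for $|w| < D$, take $v = 0^{D-|w|} w$.

\emph{Active names in $\BB_z$.} A path in $\BB_z$ agrees with the corresponding path in $\Aa_z$ until it first visits an idle name. After that it stays in the idle names and displays the last letter read. So $\Bit(wa) = \{a\}$ holds in $\BB_z$ too, and every data name active in $\BB_z$ is active in $\Aa_z$.

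We claim that for $111$-free $w$ the active data names are the same in both DFAs. For $|w| < D$, this holds because a path in $\Aa_z$ ending in a name has not visited a name earlier. For $|w| \ge D$, by induction, some data name is active in $\BB_z$ before the last $D$ letters $v$ are read. It is mapped to $\out(v)$, which is the only active name of $\Aa_z$. This proves the claim.

\emph{Both DFAs store $z$.} By Lemma~\ref{lem:clean}, both are clean. By the claim, we may compute $\Echo$ and $\Rom$ on chains from \eqref{eq:window}. A chain of $d$ blocks has length $D$ and echoes its first type, so the delay is $d$. Let $w$ be a query of $j$ blocks. If $j \ge d$, then only one data name is active after $w$. If $j \le d-1$, then in every word $v$ of length $D$ with suffix $w$, the last chunk equal to $\kappa(\$)$ has index $d+1-j \ge 2$. Thus $\rho(v) = z_j$, and $\Rom(w) = \{z_j\}$. So $\phi_4$ has no witness, and $Z_j = \{z_j\}$ for all $1\le j \le d-1$.
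\end{proof}

Combining the two bounds gives our main result.

\begin{theorem}\label{thm:main}
For every nontrivial language $L \in \PSPACE$ there is a flat \LTL{} formula $\phi$ such that
\[
L \redL \Sets(\phi) \redNL L \qquad \text{and} \qquad L \redL \SyncSets(\phi) \redNL L.
\]
The reductions from $L$ produce DFAs over a binary alphabet, which in the case of $\Sets(\phi)$ are strongly connected. The formula $\phi$ can be computed from a deterministic machine for $L$ and a polynomial bound on its space.
\end{theorem}
\begin{proof}
Take the cellular automaton of Lemma~\ref{lem:ca}, and let $\phi$ be the formula defined from it in Section~\ref{sec:upper}. By Proposition~\ref{prop:lower} and Lemma~\ref{lem:run}, the map $x \mapsto \Aa_{\pad(x)}$ reduces $L$ to $\Sets(\phi)$. Since $\phi$ is flat and $\BB_{\pad(x)}$ has a synchronizing word, the map $x \mapsto \BB_{\pad(x)}$ reduces $L$ to $\SyncSets(\phi)$.

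For the reductions to $L$, fix $x_1 \in L$ and $x_0 \notin L$. Given a DFA, apply Proposition~\ref{prop:upper}. If it returns ``yes'', output $x_1$. If it returns a word of the form $\pad(x)$, output $x$. In all other cases, output $x_0$. This is correct by Lemmas~\ref{lem:ca} and~\ref{lem:run}. For $\SyncSets(\phi)$, first test in \NL{} whether the DFA has a synchronizing word, and output $x_0$ if it does not.
\end{proof}

\section{Consequences for the classification of formulas}\label{sec:consequences}

The first corollary shows how varied the problems are. In particular, being of the form ``there exists a word'' does not prevent them from being \cl{coNP}-complete.

\begin{corollary}\label{cor:degrees}
For each of the following properties there is a flat formula $\phi$ such that both $\Sets(\phi)$ and $\SyncSets(\phi)$ have that property.
\begin{enumerate}
\item Being complete under $\redL$ for any prescribed one of the classes \NL{}, \PTIME{}, \NP{}, \cl{coNP}, $\Sigma^p_i$, $\Pi^p_i$ ($i \ge 2$), \cl{PP} and \PSPACE{}.
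\item Assuming $\PTIME \ne \NP$, being in \NP{}, but neither in \PTIME{} nor \NP{}-complete.
\item For any prescribed $j \ge 2$, being decidable in space $O(\log^{j+1} n)$ but not in space $O(\log^j n)$.
\end{enumerate}
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:main} to a complete language, to a language given by Ladner's theorem \cite{Ladner1975}, or to a language given by the space hierarchy theorem \cite{SHL1965}. All the classes involved are closed under~$\redNL$.
\end{proof}

The third item shows, without any complexity assumption, that the problems fall into infinitely many degrees under logarithmic-space reductions. Next, since our construction is effective, the usual argument for Rice-type theorems applies to it.

\begin{corollary}\label{cor:rice}
Let $\CC$ be a class of languages that contains \NL{}, is closed downwards under $\redNL$, and does not contain \PSPACE{}. Then neither the set of flat formulas $\phi$ with $\Sets(\phi) \in \CC$ nor its complement is recursively enumerable, and the same holds for $\SyncSets$. This applies to $\CC = \NL$, and to $\CC = \PTIME$ unless $\PTIME = \PSPACE$.
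\end{corollary}
\begin{proof}
Fix $H \in \PSPACE \setminus \CC$. For a Turing machine $M$, define
\begin{align*}
L_M &= \{\epsilon\} \cup \{ 1x \mid x \in H \text{ and $M$ does not halt on the empty input within $|x|$ steps} \}, \\
L'_M &= \{\epsilon\} \cup \{ 1x \mid x \in H \text{ and $M$ halts on the empty input within $|x|$ steps} \}.
\end{align*}
Both languages are nontrivial, and machines for them with polynomial space bounds can be computed from $M$. If $M$ halts, then $L_M$ is finite and $H \redL L'_M$. If $M$ does not halt, then $L'_M$ is finite and $H \redL L_M$. By Theorem~\ref{thm:main}, both the halting problem and its complement reduce to the set in question. Finally, $\NL \ne \PSPACE$ by Savitch's theorem and the space hierarchy theorem.
\end{proof}

Even comparing two requirements is impossible, although equivalence of \LTL{} formulas on traces is decidable \cite{DGV2013}.

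\begin{corollary}\label{cor:equiv}
Given flat formulas $\phi$ and $\psi$ with the same names, it is undecidable whether $\Sets(\phi)$ and $\Sets(\psi)$ have the same positive instances. The same holds for $\SyncSets$.
\end{corollary}
\begin{proof}
Given a Turing machine $M$, let $L$ be the set of words $x$ such that $M$ halts on the empty input within $|x|$ steps. Build the cellular automaton of Lemma~\ref{lem:ca} and the formulas $\psi$ and $\phi = \psi \lor \phi_6$. If $L$ is empty, then by Proposition~\ref{prop:upper} and Lemma~\ref{lem:run} every DFA with a witness for $\phi$ has a witness for $\psi$, so the positive instances coincide. If $x \in L$, then $\BB_{\pad(x)}$ has a synchronizing witness for $\phi$ and no witness for $\psi$.
\end{proof}

\section{Conclusions and open problems}

We showed that \LTL{} model checking on sets with a fixed formula is as varied as \PSPACE{} itself, whether or not the word has to be synchronizing. Forbidding nested until and restricting to binary alphabets does not change this. Without the synchronization requirement, neither does strong connectivity. So, unless $\PTIME = \PSPACE$, a decidable criterion for tractability has to impose further restrictions or leave some tractable formulas out.

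Our lower bound for $\SyncSets(\phi)$ does not use strongly connected DFAs. The reason is that the fault $\phi_1$ forces some name to be active after every word, so after synchronization the only active state can never leave the names. We do not know which degrees occur for strongly connected synchronizing DFAs.

The number of names in our formula depends on the language $L$. It would be interesting to know whether a bounded number suffices, and in particular what a formula observing a single state can express.

Finally, the upper bound relies on the convention of \cite{RW2023} that each atomic proposition names one state. If a proposition may label arbitrarily many states, then deciding whether it can be avoided is \PSPACE{}-complete \cite{BFS2021}, and our faults can no longer be detected by Lemma~\ref{lem:avoid}. We do not know whether an analogue of Theorem~\ref{thm:main} holds for model checking on sets in that setting.

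\end{document}
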